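\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}

\begin{document}

\title{Which entropy does two-step testing of random number generators measure?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Random number generators are often tested in two steps: $r$ blocks of $m$ bits are tested separately, and their p-values are then tested for uniformity. Ryabko showed that for a stationary ergodic source of entropy $h$ the best one-step test on $n$ bits has p-value $2^{-n(1-h)+o(n)}$. We ask what becomes of the exponent $1-h$ in the two-step procedure.

The answer depends on the second test. The Anderson--Darling test keeps the exponent $1-h$ for every stationary ergodic source, uniformly in $r$. The Kolmogorov--Smirnov and Cram\'er--von Mises tests keep it for every such source if and only if $r=r(m)$ is bounded. They keep it along a subsequence if and only if $\sum_m 1/(m\,r(m))=\infty$. When this series converges, their exponent is $0$ for a certain source of zero entropy, whatever test is used in the first step. For positive Markov sources we find the exponents at every growth rate of $r$. Beyond a critical rate, the Cram\'er--von Mises test measures the R\'enyi entropy of order $1/2$ and the Kolmogorov--Smirnov test measures the Chernoff information. For a slightly biased coin they retain one half and one quarter of the optimal exponent.
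\end{abstract}

\section{Introduction}

A random number generator (RNG) should produce independent fair bits, and statistical tests are used to check that it does. A test is often applied in two steps. The output is cut into $r$ blocks of $m$ bits, each block receives a p-value, and a second test decides whether these $r$ numbers look uniform. For the second step Knuth \cite{knuth} recommends the Kolmogorov--Smirnov (KS) test, and the NIST battery \cite{nist} uses a chi-square test with ten cells. The library TestU01 \cite{testu01} also offers the Cram\'er--von Mises (CvM) and Anderson--Darling (AD) tests.

Ryabko \cite{ryabko} proposed to compare tests by the exponent $-\frac1n\log\pi$, where $\pi$ is the p-value obtained from $n$ bits. For a stationary ergodic source of entropy $h$, the best limit of this quantity is $1-h$, and a test based on a universal code attains it \cite{ryabko0,ryabko}. His time-adaptive scheme estimates the exponents on short sequences and gives the remaining time to the tests that look best. He remarks that the scheme can also be used with the two-step procedure, but does not analyse that case.

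What is the exponent of the two-step procedure? With an optimal first step, nearly every block has a p-value of about $2^{-m(1-h)}$. One might therefore expect any reasonable second test to return about $2^{-rm(1-h)}$. We prove that the AD test does so for every number of blocks, and that it is the only such test in the family of quadratic tests with power weights. The KS and CvM tests are instead governed by the few blocks that look random. For general sources this leads to a sharp threshold: with $\log m$ blocks they always come close to $1-h$ for infinitely many $m$, whereas with $(\log m)^{1+\varepsilon}$ blocks their exponent can tend to $0$ although $1-h=1$. For Markov sources the loss begins when $r$ grows exponentially, and we compute it exactly in terms of R\'enyi entropies.

The earlier results on these exponents that we know of keep one of the two parameters fixed. For a fixed number of independent samples, Littell and Folks \cite{lf} proved that Fisher's product of p-values has the best exponent, and Berk and Cohen \cite{bc} found other combinations with this property. For independent observations with a fixed law, the exponents of the KS, CvM and AD tests are classical \cite{abr,gs,nik}; Groeneboom and Shorack \cite{gs} also showed that excessive weight on the tails destroys the exponent. Work on two-step testing of RNGs has dealt largely with errors in the null distribution of the first-step p-values, see for example \cite{ys}. Here $m$ and $r$ grow together and the blocks may be dependent. Both transitions described above occur only in this joint regime. The other ideas that we borrow are credited where they are used.

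\section{Two-step tests and their p-values}

\subsection{Notation}

The hypothesis $H_0$ says that the bits $x_1x_2\ldots$ have the uniform law $\mu$. Under the alternative they come from a stationary ergodic source $\nu$ with entropy $h$ per bit. We write $\log=\log_2$. The $j$th block is $x^j=x_{(j-1)m+1}\ldots x_{jm}$.

A \emph{first-step test} is a statistic $\tau$ on $\{0,1\}^m$, given for every $m$. The p-value of the $j$th block is
\begin{equation}\label{pj}
p_j=\mu\{y:\tau(y)>\tau(x^j)\}+V_j\,\mu\{y:\tau(y)=\tau(x^j)\},
\end{equation}
where $V_1,V_2,\ldots$ are uniform on $(0,1)$ and independent of each other and of $x$. They break ties, so that under $H_0$ the $p_j$ are independent and exactly uniform.

We call two first-step tests \emph{efficient}. One is the Neyman--Pearson (NP) test, $\tau(u)=\nu(u)$. The other is the compression test, $\tau(u)=m-|\varphi(u)|$, where $\varphi$ is a universal code of the kind described in Appendix 1. The compression test does not depend on $\nu$.

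Let $F(t)=\frac1r|\{j\le r:p_j\le t\}|$. In the second step we use the statistics
\[
K=\sup_{0\le t\le1}|F(t)-t|,\qquad
W_q=\int_0^1(F(t)-t)^2\,(t(1-t))^{q-1}\,dt,\qquad
\Phi=-\frac1r\sum_{j=1}^r\ln p_j .
\]
Here $q>-2$, which makes the integral finite. The KS statistic is $K$, the CvM statistic is $W_1$, the AD statistic is $W_0$ \cite{ad}, and $\Phi$ is Fisher's statistic.

\subsection{The final p-value and its properties}

Let $U_1,\ldots,U_r$ be independent and uniform on $(0,1)$. The final p-value of a second-step statistic $S$, and its exponent per bit, are
\[
\Pi_S=\PP_U\{S(U_1,\ldots,U_r)\ge S(p_1,\ldots,p_r)\},\qquad
\gamma_S(m,r)=-\frac1{rm}\log\Pi_S .
\]
Rejecting $H_0$ when $\Pi_S\le\alpha$ gives significance level at most $\alpha$. The following estimates hold for every $r$, which allows $m$ and $r$ to grow together.

\begin{lemma}\label{l1}
Let $p_1,\ldots,p_r\in(0,1)$. Below, $c_q>0$ depends only on $q$.

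i) $1-K\le\Pi_K^{1/r}\le6(1-K)$.

ii) Let $q>0$ and $M_q=\min\{\frac1r\sum_jp_j^q,\ \frac1r\sum_j(1-p_j)^q\}$. Then
\[
c_q^{-1}M_q^{1/q}\le\Pi_{W_q}^{1/r}\le c_qM_q^{1/q}.
\]

iii) Let $S$ be $W_0$ or $\Phi$, and let $t,\delta\in(0,1)$. If $F(t)\ge1-\delta$, then $\Pi_S^{1/r}\le(4/\delta)\,t^{(1-\delta)^3}$.

iv) If $-2<q<0$, then $\Pi_{W_q}\ge c_q^{-1}r^{2/q}\min_j\min(p_j,1-p_j)$.
\end{lemma}

The proofs of this lemma and of all the theorems are in Appendix 2.

\subsection{The final p-value and Shannon entropy}

No procedure has a limiting exponent above $1-h$ (Lemma \ref{l2} in Appendix 1). The first theorem shows that cutting the sequence into long blocks need not reduce the exponent, however many blocks there are.

\begin{theorem}\label{t1}
Let $\nu$ be stationary and ergodic.

i) If the first-step test is efficient and $S$ is $W_0$ or $\Phi$, then with probability 1
\[
\lim_{m\to\infty}\ \sup_{r\ge1}\,\bigl|\gamma_S(m,r)-(1-h)\bigr|=0 .
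\]

ii) If $-2<q<0$, then for any first-step test, with probability 1, $\gamma_{W_q}(m,r)\to0$ as $m,r\to\infty$.
\end{theorem}

A chi-square test with $d$ equal cells also has exponent zero. Indeed, with probability $d^{-r}$ every $U_j$ falls in the same cell as $p_j$, so its exponent is at most $(\log d)/m$. It remains to study $K$ and $W_q$ with $q>0$.

\section{The Kolmogorov--Smirnov and Cram\'er--von Mises tests and the number of blocks}

\subsection{Stationary ergodic sources}

By Lemma \ref{l1}, a single $p_j$ near $1/2$ forces $-\log\Pi_K=O(r\log 2r)$, however small the other p-values are. The same holds for $W_q$ with $q>0$. So we need to know how many blocks of a non-random source can be inspected before one of them looks random. The answer depends on the series
\begin{equation}\label{series}
\sum_{m=1}^\infty\frac1{m\,r(m)} ,
\end{equation}
whose terms are the reciprocals of the total sample sizes.

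\begin{theorem}\label{t2}
Let $S$ be $K$ or $W_q$ with $q>0$. Let $r(m)$ be a nondecreasing sequence of positive integers, and put $\gamma_m=\gamma_S(m,r(m))$.

For every stationary ergodic source and an efficient first-step test, with probability 1:

i) if $r(m)$ is bounded, then $\lim\gamma_m=1-h$;

ii) if the series (\ref{series}) diverges, then $\limsup\gamma_m=1-h$.

Conversely, if $r(m)$ is unbounded, there is a stationary ergodic source with $h=0$ such that for every first-step test, with probability 1:

iii) $\liminf\gamma_m=0$;

iv) if the series (\ref{series}) converges, then $\gamma_m=O((\log m)/m)$.
\end{theorem}

Thus the conditions in i) and ii) are necessary as well as sufficient. Statements iii) and iv) apply even to the NP test designed for the source in question. That source is a mixed generator, in the spirit of the one used in the experiments of \cite{ryabko}: it switches between linear feedback shift registers of increasing lengths. With an efficient first step, the AD test applied to the same p-values has exponent $1$.

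The contrast between i) and iii) parallels the behaviour of moving ergodic averages \cite{bjr}. The proof of ii) uses a dyadic square function, a standard tool in the study of oscillation in ergodic theory \cite{jkrw}.

\subsection{Markov sources and R\'enyi entropy}

Call a stationary Markov measure of finite order \emph{positive} if each bit has positive probability after each context. Let $\nu\ne\mu$ be positive. Define
\[
\psi(\theta)=\lim_{m\to\infty}\frac1m\log\sum_{u\in\{0,1\}^m}\nu(u)^\theta ,
\qquad h_\theta=\frac{\psi(\theta)}{1-\theta}.
\]
The number $h_\theta$ is the R\'enyi entropy of order $\theta$ per bit.

We recall some standard facts, see \cite[Section 3.1]{dz}. The number $2^{\psi(\theta)}$ is the Perron root of the matrix obtained by raising the nonzero transition probabilities to the power $\theta$. The function $\psi$ is convex and analytic, with $\psi(0)=1$, $\psi(1)=0$ and $\psi'(1)=-h$. Normalising this matrix by its Perron root and vector gives a positive Markov measure $Q_\theta$ such that
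\begin{equation}\label{tilt}
\log Q_\theta(u)=\theta\log\nu(u)-m\psi(\theta)+O(1)
\end{equation}
uniformly in $u\in\{0,1\}^m$. Under $Q_\theta$ we have $\frac1m\log\nu(x^1)\to\psi'(\theta)$ almost surely. Hence the Kullback--Leibler divergences per bit of $Q_\theta$ from $\mu$ and from $\nu$ are
\[
a(\theta)=1-\psi(\theta)+\theta\psi'(\theta),\qquad
b(\theta)=-\psi(\theta)-(1-\theta)\psi'(\theta).
\]

Since $h<1$, the function $\psi$ is not affine, so $\psi''>0$ except at isolated points. We have $a'=\theta\psi''$ and $b'=-(1-\theta)\psi''$. Therefore on $[0,1]$ the function $a$ increases strictly from $0$ to $1-h$, and $b$ decreases strictly to $0$. Let $\theta_*\in(0,1)$ solve $a(\theta)=b(\theta)$, and for $0\le\rho\le\infty$ put
\[
\theta_\rho=\min\{\theta\in[0,1]:b(\theta)\le\rho\}.
\]

\begin{theorem}\label{t3}
Let $\nu\ne\mu$ be a positive Markov measure and let the first-step test be efficient. Suppose that $\frac1m\log r(m)\to\rho\in[0,\infty]$, and let $q>0$. Then with probability 1
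\begin{align*}
\gamma_K(m,r(m))&\to a(\theta), &&\text{where }\theta=\max(\theta_\rho,\theta_*),\\
\gamma_{W_q}(m,r(m))&\to a(\theta)+b(\theta)/q, &&\text{where }\theta=\max\bigl(\theta_\rho,\tfrac1{1+q}\bigr).
\end{align*}
Both limits equal $1-h$ when $\rho=0$ and are smaller when $\rho>0$. For $\rho\ge b(\theta_*)$ the first limit is the Chernoff information
\[
C(\nu)=\max_{0<\theta<1}(1-\theta)(1-h_\theta).
\]
For $\rho\ge b(\frac1{1+q})$ the second limit is $1-h_{1/(1+q)}$.
\end{theorem}

So with many blocks the statistics $W_q$, $q>0$, measure the R\'enyi entropies of all orders between $0$ and $1$. The Shannon entropy is reached at the AD weight $q=0$, and for heavier weights the exponent drops to zero.

The order $1/(1+q)$ has a known origin. Up to ties, $2^m$ times the NP p-value is the number of guesses needed to find the block when the likeliest words are tried first. The $q$th moment of that number is governed by $h_{1/(1+q)}$ \cite{arikan,ms}, and Lemma \ref{l1} shows that $W_q$ in effect computes the empirical version of this moment. The change at a critical $\rho$ has the same mechanism as in the random energy model \cite{derrida}: with too few blocks, the words that dominate the moment do not occur.

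\subsection{An example}

For a small defect the loss does not require exponentially many blocks. What matters is the ratio of $\log r$ to the evidence $m(1-h)$ carried by one block.

\begin{theorem}\label{t4}
For each $m$ let the bits be independent with $\nu(0)=\frac12+\eta_m$, where $0<\eta_m\to0$ and $m\eta_m^2\to\infty$. Let the first-step test be the NP test, that is, the one-sided frequency test. Suppose that
\[
\frac{\log r}{m(1-h)}\to\xi^2,\qquad 0\le\xi\le\infty .
\]
Then $\gamma_S(m,r)/(1-h)$ converges in probability to
\[
\begin{cases}
1 &\text{for } S=W_0 \text{ or }\Phi,\\
(1-s)^2+s^2/q,\quad s=\min(\xi,\frac q{1+q}), &\text{for } S=W_q,\ q>0,\\
(1-s)^2,\quad s=\min(\xi,\frac12), &\text{for } S=K.
\end{cases}
\]
\end{theorem}

Informally, if a typical block has p-value $p$, the KS and CvM tests suffer their full loss once there are about $p^{-1/4}$ blocks. Table \ref{tab} collects the limits, together with their values for the source $\nu(0)=0.501$ used as an example in \cite{ryabko}.

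\begin{table}[h]
\centering
\caption{Limiting exponents for a positive Markov source and many blocks.}\label{tab}
\medskip
\begin{tabular}{|l|c|c|c|}\hline
second step & exponent & fraction of $1-h$, small bias & $\nu(0)=0.501$\\ \hline
AD, Fisher & $1-h$ & $1$ & $2.89\cdot10^{-6}$\\ \hline
CvM & $1-h_{1/2}$ & $1/2$ & $1.44\cdot10^{-6}$\\ \hline
KS & $C(\nu)$ & $1/4$ & $0.72\cdot10^{-6}$\\ \hline
chi-square, ten cells & $0$ & $0$ & $0$\\ \hline
\end{tabular}
\end{table}

\section{Conclusion}

The time-adaptive scheme of \cite{ryabko} relies on the exponent of a short run being a guide to that of a long one. For an efficient first step followed by the AD or Fisher test, Theorem \ref{t1} gives this the same asymptotic support as in the one-step case. For the KS and CvM tests it can fail. A preliminary stage with a bounded number of long blocks gives the AD, CvM and KS tests the same score $1-h$. In a final stage with many blocks their exponents can be in the ratio $4:2:1$ for a slightly biased coin, and can equal $1$, $0$ and $0$ for a general source.

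All these results concern blocks long enough for $m(1-h)$ to be large. They do not compare the tests when a single block carries only a bounded amount of evidence, which is the setting of the classical theory \cite{nik}.

\section*{Appendix 1. The first-step tests}

We use codes $\varphi$ that satisfy the Kraft inequality $\sum_{u\in\{0,1\}^m}2^{-|\varphi(u)|}\le1$ and are universal in the following sense: for every positive Markov measure $Q$,
\begin{equation}\label{univ}
|\varphi(u)|\le-\log Q(u)+o(m)\quad\text{uniformly in }u\in\{0,1\}^m .
\end{equation}
For an example, list the positive Markov measures with rational transition probabilities as $R_1,R_2,\ldots$ and take $|\varphi(u)|=\lceil-\log\sum_i2^{-i}R_i(u)\rceil$. For every $Q$ and $\varepsilon>0$, some $R_i$ has transition probabilities at least $2^{-\varepsilon}$ times those of $Q$, and (\ref{univ}) follows.

At most $2^L$ words have a codeword of length at most $L$, and at most $1/z$ words have probability at least $z$. So for the compression test and the NP test, respectively,
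\begin{equation}\label{kraft}
p_j\le2^{|\varphi(x^j)|-m},\qquad p_j\le2^{-m}/\nu(x^j).
\end{equation}

The next lemma is a form of Bahadur's bound \cite{bahadur}.

\begin{lemma}\label{l2}
For all $m,r\ge1$ let $\Pi_{m,r}$ be a function of $x_1\ldots x_{rm}$ and $V_1,\ldots,V_r$ such that, under $H_0$, $\PP\{\Pi_{m,r}\le\alpha\}\le\alpha$ for all $\alpha>0$. Then for a stationary ergodic source, with probability 1,
\[
\limsup_{m\to\infty}\ \sup_{r\ge1}\Bigl(-\frac1{rm}\log\Pi_{m,r}\Bigr)\le1-h .
\]
\end{lemma}

\begin{proof}
Put $n=rm$ and consider the event that $\Pi_{m,r}\le2^{-n(1-h+2\varepsilon)}$ and $\nu(x_1\ldots x_n)\le2^{-n(h-\varepsilon)}$. On this event the likelihood ratio of $\nu$ to $\mu$ is at most $2^{n(1-h+\varepsilon)}$, so its probability under $\nu$ is at most $2^{-\varepsilon rm}$. This is summable over all pairs $(m,r)$, so only finitely many of the events occur. By the Shannon--McMillan--Breiman theorem \cite{ct}, the second condition holds for all large $n$.
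\end{proof}

The last lemma reduces the smallness of $p_j$ to a condition on an ordinary average.

\begin{lemma}\label{l3}
Let $\nu$ be stationary and ergodic, let the first-step test be efficient, and let $\varepsilon>0$. There are a sequence $g_i=g(x_i\ldots x_{i+\ell})$ with mean zero and sets $B_m\subset\{0,1\}^m$ with $\nu(B_m)\le2^{-\varepsilon m}$ that have the following property. Put $A_{m,j}=\frac1m\sum_{(j-1)m<i\le jm}g_i$. For all sufficiently large $m$ and all $j$,
\[
A_{m,j}\le\varepsilon\ \text{ and }\ x^j\notin B_m\quad\Longrightarrow\quad p_j\le2^{-m(1-h-4\varepsilon)} .
\]
\end{lemma}

\begin{proof}
Choose $\ell$ so that the conditional entropy of a bit given the preceding $\ell$ bits is less than $h+\varepsilon$. Mixing these conditional laws with a small multiple of the uniform law gives a positive Markov measure $Q$ for which
$f_i=-\log Q(x_{i+\ell}\mid x_i\ldots x_{i+\ell-1})$ has mean less than $h+\varepsilon$. Let $g_i=f_i-\EE f_i$.

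Since $f_i\ge0$, the inequality $A_{m,j}\le\varepsilon$ gives $-\log Q(x^j)\le m(h+2\varepsilon)+O(1)$. For large $m$ the block therefore lies in the set
$T_m=\{u:Q(u)\ge2^{-m(h+3\varepsilon)}\}$, which has at most $2^{m(h+3\varepsilon)}$ elements. For the compression test, take $B_m$ empty and apply (\ref{univ}) and (\ref{kraft}). For the NP test, take $B_m=\{u\in T_m:\nu(u)<2^{-m(h+4\varepsilon)}\}$ and apply (\ref{kraft}).
\end{proof}

\section*{Appendix 2. Proofs}

\begin{proof}[Proof of Lemma \ref{l1}]
We write $S(U)$, $M_q(U)$ and $F_U$ for quantities computed from $U_1,\ldots,U_r$.

i) Put $z=1-K$. If all $U_j\le z$, then $K(U)\ge1-z$, so $\Pi_K\ge z^r$. Conversely, if $K(U)\ge1-z$, then one of the intervals $[0,z]$ and $[1-z,1]$ contains at least $(1-z)r$ of the $U_j$. Since $z^{-z}\le e^{1/e}<3/2$,
\[
\Pi_K\le2\cdot2^rz^{(1-z)r}\le2(3z)^r\le(6z)^r .
\]

ii) Let $w(t)=(t(1-t))^{q-1}$. Multiply the identity
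\[
(F-t)^2=(1-t)^2-(1-F)(1-2t)-F(1-F)
\]
by $w$ and integrate, using $\int_0^p(1-2t)w\,dt=(p(1-p))^q/q$. We obtain $W_q=\int_0^1(1-t)^2w\,dt-\Delta$, where
\[
\Delta=\frac1{qr}\sum_j(p_j(1-p_j))^q+\int_0^1F(1-F)\,w\,dt .
\]

We claim that $M_q/c\le\Delta\le cM_q$ for some $c\ge1$ depending only on $q$. Both $\Delta$ and $M_q$ are unchanged when every $p_j$ is replaced by $1-p_j$. The upper bound follows from this symmetry and from
\[
\int_0^1(1-F)w\,dt=\frac1r\sum_j\int_0^{p_j}w\,dt,\qquad \int_0^pw\,dt=O(p^q).
\]
For the lower bound we may assume by symmetry that $F(1/2)\ge1/2$. The integral in $\Delta$ is then at least $\frac12(1-F(3/4))\int_{1/2}^{3/4}w\,dt$, which accounts for the indices with $p_j>3/4$. The other indices satisfy $(p_j(1-p_j))^q\ge4^{-q}p_j^q$. So $\Delta$ is at least a constant times $\frac1r\sum_jp_j^q$, and the claim is proved.

It follows that
\[
\PP\{M_q(U)\le M_q/c^2\}\le\Pi_{W_q}\le\PP\{M_q(U)\le c^2M_q\}.
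\]
For $0<z\le1$, the event that all $U_j\le z^{1/q}$ gives $\PP\{M_q(U)\le z\}\ge z^{r/q}$. For every $z>0$, Markov's inequality gives
\[
\PP\{M_q(U)\le z\}\le2e^r\bigl(\EE e^{-U_1^q/z}\bigr)^r\le2\bigl(e\,\Gamma(1+1/q)\,z^{1/q}\bigr)^r .
\]
These bounds prove ii).

iii) Expanding the square in $W_0$ and integrating gives
\[
W_0+1=-\frac1{r^2}\sum_{i,j}\bigl[\ln\max(p_i,p_j)+\ln(1-\min(p_i,p_j))\bigr].
\]
Let $Z$ be $W_0+1$ or $\Phi$. In both cases $F(t)\ge1-\delta$ implies $Z\ge(1-\delta)^2\ln(1/t)$, while $Z(U)\le-\frac1r\sum_j\ln(U_j(1-U_j))$. Apply Markov's inequality to $e^{(1-\delta)rZ(U)}$ and use $\EE(U_1(1-U_1))^{\delta-1}\le4/\delta$.

iv) Put $z=\min_j\min(p_j,1-p_j)$. With $w$ as above,
\[
W_q\le2\int_0^zt^2w\,dt+\int_z^{1-z}w\,dt\le cz^q
\]
for some $c\ge1$ depending only on $q$. Let $y=z(32cr^2)^{1/q}$. Since $1/q<-1/2$, we have $y\le1/(4r)$. If $U_1\le y$, then on $[y,2y]$ we have $F_U(t)-t\ge1/(2r)$ and $w(t)\ge(2y)^{q-1}$. Hence $W_q(U)\ge y^q/(32r^2)=cz^q$, and so $\Pi_{W_q}\ge y$.
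\end{proof}

\begin{proof}[Proof of Theorem \ref{t1}]
i) The upper bound is Lemma \ref{l2}. For the lower bound we may assume $h<1$. Fix $0<\varepsilon<(1-h)/4$, take the objects of Lemma \ref{l3}, and put $t_m=2^{-m(1-h-4\varepsilon)}$. We show that almost all blocks are typical, uniformly in $r$. Statements of this kind go back to Ornstein and Weiss \cite{ow}.

Let $g_i^L=(g_i+\dots+g_{i+L-1})/L$. The mean of $g_i^L$ over the $j$th block differs from $A_{m,j}$ by at most $2L\|g\|_\infty/m$. Therefore
\[
\frac1r\sum_{j\le r}|A_{m,j}|\le\frac1{rm}\sum_{i\le rm}|g_i^L|+\frac{2L\|g\|_\infty}m .
\]
By the ergodic theorem, the right side tends almost surely to $\EE|g_1^L|$ as $m\to\infty$, uniformly in $r$. Also $\EE|g_1^L|\to0$ as $L\to\infty$. So the fraction of $j\le r$ with $A_{m,j}>\varepsilon$ tends to zero almost surely, uniformly in $r$.

The maximal ergodic inequality for the shift by $m$, which does not require that shift to be ergodic, gives
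\[
\PP\Bigl\{\sup_r\tfrac1r|\{j\le r:x^j\in B_m\}|>1/m\Bigr\}\le m2^{-\varepsilon m}.
\]
The Borel--Cantelli lemma and Lemma \ref{l3} now show that $F(t_m)\to1$ almost surely, uniformly in $r$. By Lemma \ref{l1} iii),
\[
\liminf_{m\to\infty}\ \inf_r\gamma_S(m,r)\ge(1-\delta)^3(1-h-4\varepsilon)
\]
for every $\delta\in(0,1)$. Let $\delta$ and $\varepsilon$ tend to zero.

ii) By the Borel--Cantelli lemma, $v=\inf_jj^2\min(V_j,1-V_j)$ is almost surely positive. By (\ref{pj}), $\min(p_j,1-p_j)\ge2^{-m}v/r^2$ for $j\le r$. Lemma \ref{l1} iv) gives $-\log\Pi_{W_q}\le m+O(\log2r)$, so $\gamma_{W_q}(m,r)\le1/r+O(1/m)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t2}]
By Cauchy's condensation test, (\ref{series}) converges if and only if $\sum_k1/r(2^k)$ does.

In i) and ii) the upper bound is Lemma \ref{l2}. We again assume $h<1$ and keep $\varepsilon$ and $t_m$ from the previous proof. If all $p_j\le t$, then $1-K\le t$ and $M_q^{1/q}\le t$. So by Lemma \ref{l1} there is a constant $c$ such that
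\begin{equation}\label{all}
\max_{j\le r}p_j\le t\quad\Longrightarrow\quad\Pi_S^{1/r}\le ct .
\end{equation}

i) We proved that $F(t_m)\to1$ almost surely. For bounded $r$ this means that $F(t_m)=1$ for all large $m$. Apply (\ref{all}) and let $\varepsilon\to0$.

ii) Put $Y_{k,j}=A_{2^k,j}$ and $\sigma_k^2=\EE Y_{k,1}^2$. By the ergodic theorem, $\sigma_k\to0$. Since $Y_{k+1,j}=(Y_{k,2j-1}+Y_{k,2j})/2$, both $Y_{k,2j-1}$ and $Y_{k,2j}$ are at distance
\[
Z_{k,j}=|Y_{k,2j-1}-Y_{k,2j}|/2
\]
from $Y_{k+1,j}$. By stationarity and the parallelogram identity,
$\delta_k^2:=\EE Z_{k,j}^2=\sigma_k^2-\sigma_{k+1}^2$.
Thus $\sigma_k$ is nonincreasing and $\sum_k\delta_k^2<\infty$. By Minkowski's inequality, the numbers $w_k=\sum_{i\ge0}2^{-i/2}\delta_{k+i}$ are also square summable.

Write $r_k=r(2^k)$, and let $2^s$ be the least power of two that is at least $r_k$. Passing from a block to the successively longer dyadic blocks that contain it gives
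\[
\max_{j\le r_k}|Y_{k,j}|\le|Y_{k+s,1}|+\sum_{i=0}^{s-1}\ \max_{j\le2^{s-i-1}}Z_{k+i,j}.
\]
The $i$th maximum on the right has $L^2$ norm at most $2^{(s-i-1)/2}\delta_{k+i}$. Since $2^{s-1}<r_k$, the left side has $L^2$ norm at most $\sigma_k+\sqrt{r_k}\,w_k$. By Lemma \ref{l3} and Chebyshev's inequality, for large $m=2^k$,
\begin{equation}\label{bad}
\PP\Bigl\{\max_{j\le r_k}p_j>t_m\Bigr\}\le\frac{2\sigma_k^2}{\varepsilon^2}+r_k\Bigl(\frac{2w_k^2}{\varepsilon^2}+2^{-\varepsilon2^k}\Bigr).
\end{equation}
The expression in parentheses is summable in $k$, while $1/r_k$ is not. Hence the right side of (\ref{bad}) has lower limit zero. By Fatou's lemma, almost surely there are infinitely many $k$ for which $p_j\le t_{2^k}$ for all $j\le r_k$. Apply (\ref{all}) and let $\varepsilon\to0$.

iii) and iv) \emph{The source.} For all large $k$, let $D_k$ be the largest power of two not exceeding $\min\{r(2^{k-2})/16,\ k^2\}$. Then $D_k\to\infty$, so there is an infinite set $I$ of indices with $D_k\ge2$ such that $\sum_{k\in I}1/D_k<\infty$. If (\ref{series}) converges, we can and do take $I$ to contain all large $k$.

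Let $\omega$ be a uniformly distributed $2$-adic integer. For $k\in I$, a \emph{$k$-window} is an interval of $2^k$ consecutive integers whose first element $i$ satisfies $\omega+i\equiv0\pmod{2^kD_k}$. A given position lies in a $k$-window with probability $1/D_k$, so almost surely every position lies in only finitely many windows. If $k'>k$, each $k$-window is either contained in a $k'$-window or disjoint from all $k'$-windows.

Choose distinct primes $\ell_k\ge2^k$. Let $y^{(k)}$ be a maximal-length shift register sequence of period $N_k=2^{\ell_k}-1$, so that each nonzero word of length $\ell_k$ occurs exactly once per period \cite{golomb}. Let $\zeta_k$ be uniform modulo $N_k$, with $\omega$ and all the $\zeta_k$ independent. Define
\[
x_i=\begin{cases}
y^{(k)}_{i+\zeta_k}&\text{if $k$ is the largest index such that $i$ lies in a $k$-window},\\
0&\text{if $i$ lies in no window}.
\end{cases}
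\]
This process is a factor of the rotation by $(1,1,\ldots)$ on the compact group $\mathbb Z_2\times\prod_{k\in I}\mathbb Z/N_k\mathbb Z$, where $\mathbb Z_2$ denotes the $2$-adic integers. The $N_k$ are odd and pairwise coprime. By the Chinese remainder theorem the rotation has dense orbits, so it is ergodic. Rotations of compact groups have zero entropy. Hence the source is stationary and ergodic, and $h=0$.

\emph{Its p-values.} Let $k\in I$, $2^{k-2}\le m<2^{k-1}$ and $r=r(m)$. Then $rm\ge4\cdot2^kD_k$, so the number of $k$-windows contained in $[1,rm]$ is at least
\[
\frac{rm}{2^kD_k}-2\ge\frac{rm}{2^{k+1}D_k}\ge\frac r{8k^2}.
\]
Each of them is longer than $2m$ and so contains a whole block. Thus the set $J$ of those $j\le r$ whose blocks lie in $k$-windows has at least $r/(8k^2)$ elements. It depends only on $\omega$.

Condition on $\omega$ and take $j\in J$. Because the windows are nested, $x^j$ is a segment of a single sequence $y^{(k')}$ with $k'\ge k$, taken at a uniform phase. Each word therefore has probability at most $2^{\ell_{k'}-m}/N_{k'}\le2\cdot2^{-m}$. Whatever the first-step test, $p_j$ then has density at most $2$, and it lies outside $[m^{-2},1-m^{-2}]$ with probability at most $4m^{-2}$. By Markov's inequality, this happens for more than half of the $j\in J$ with probability at most $8m^{-2}$.

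By the Borel--Cantelli lemma, almost surely, for all large $m$ of the kind considered, a fraction at least $1/(16k^2)\ge m^{-2}$ of the p-values lie in $[m^{-2},1-m^{-2}]$. Then $1-K\ge m^{-2}$ and $M_q\ge m^{-2-2q}$. Lemma \ref{l1} gives $\gamma_m=O((\log m)/m)$ for these $m$. There are infinitely many such $m$, and they include all large $m$ when (\ref{series}) converges.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t3}]
Put $\lambda=m$; the proof of Theorem \ref{t4} will use Steps 2--4 with a different scale $\lambda$. For $0<\theta<1$ let
\[
t_\theta=2^{-\lambda a(\theta)},\qquad\beta_\theta=\PP\{p_1>t_\theta\},\qquad G_\theta=1-F(t_\theta).
\]

\emph{Step 1: one block.} We show that
\begin{equation}\label{hoef}
\beta_\theta=2^{-\lambda(b(\theta)+o(1))}.
\end{equation}
This is Hoeffding's trade-off between the two errors \cite{hoef,nat}. We include the argument in order to cover both efficient tests.

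Take $0<\theta'<\theta$. The source $Q_{\theta'}$ has entropy $1-a(\theta')$, and $a(\theta')<a(\theta)$. By Lemma \ref{l2}, applied to $\Pi_{m,r}=p_1$, the event $p_1>t_\theta$ has $Q_{\theta'}$-probability tending to $1$. Under $Q_{\theta'}$ we also have $\frac1m\log(Q_{\theta'}(x^1)/\nu(x^1))\to b(\theta')$. Hence $\beta_\theta\ge2^{-m(b(\theta')+o(1))}$.

Now take $\theta<\theta'<1$, and let $T=\{u:\log\nu(u)\ge m\psi'(\theta')\}$. By (\ref{tilt}), $Q_{\theta'}(u)\ge2^{-m(1-a(\theta'))-O(1)}$ on $T$. So $x^1\in T$ implies $p_1\le2^{-ma(\theta')+o(m)}\le t_\theta$ for large $m$. For the compression test this follows from (\ref{univ}) and (\ref{kraft}), and for the NP test from $p_1\le|T|2^{-m}$. Outside $T$, (\ref{tilt}) gives $\nu(u)\le Q_{\theta'}(u)2^{-mb(\theta')+O(1)}$. Hence $\beta_\theta\le2^{-mb(\theta')+O(1)}$. Letting $\theta'\to\theta$ in both bounds proves (\ref{hoef}).

\emph{Step 2: $r$ blocks.} There is a constant $c>0$ such that, for each fixed $\theta\in(0,1)$ and large $\lambda$, outside an event of probability $O(\lambda^{-2})$,
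\begin{equation}\label{emp}
G_\theta\le\lambda^2\beta_\theta,\qquad
G_\theta=0\ \text{ if }\theta<\theta_\rho,\qquad
G_\theta\ge c\beta_\theta/2\ \text{ if }\theta>\theta_\rho .
\end{equation}
The first bound is Markov's inequality. If $\theta<\theta_\rho$, then $b(\theta)>\rho$, and the first bound makes the integer $rG_\theta$ smaller than $1$.

For the third bound, positivity of $\nu$ gives $c>0$ such that the conditional law of a block, given the earlier blocks, is at least $c$ times its unconditional law. So $rG_\theta$ stochastically dominates a binomial variable with parameters $r$ and $c\beta_\theta$. By Chebyshev's inequality the third bound fails with probability at most $4/(cr\beta_\theta)$. This is exponentially small in $\lambda$, because $b(\theta)<\rho$.

Since $\lambda=m$, the Borel--Cantelli lemma shows that almost surely (\ref{emp}) holds for each rational $\theta$ and all large $m$. Below we apply it only with rational $\theta$.

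If $\rho=0$, then $\theta_\rho=1$, and both limits equal $1-h$ by (\ref{emp}), (\ref{all}) and Lemma \ref{l2}. Assume from now on that $\rho>0$, so that $\theta_\rho<1$. Since $G_{1/2}\to0$ and $t_{1/2}\to0$, eventually $F(1/2)\ge1/2$. Then $t-F(t)\le1/2$ for all $t$, and $\frac1r\sum_j(1-p_j)^q\ge2^{-1-q}$. By Lemma \ref{l1}, the numbers $\Pi_K^{1/r}$ and $\Pi_{W_q}^{q/r}$ are within constant factors of
\[
\kappa=\inf_{0\le t\le1}\,(t+1-F(t))\qquad\text{and}\qquad M=\frac1r\sum_jp_j^q,
\]
respectively.

\emph{Step 3: the statistic $K$.} Let $\bar\theta=\max(\theta_\rho,\theta_*)$. If $\theta<\bar\theta$, then $\theta<\theta_\rho$ or $b(\theta)>a(\theta)$. In both cases eventually $G_\theta\le t_\theta$, so $\kappa\le2t_\theta$.

If $\theta>\bar\theta$, then $\theta>\theta_\rho$ and $b(\theta)<a(\theta)$, so eventually $G_\theta\ge t_\theta$. Considering $t\le t_\theta$ and $t>t_\theta$ separately gives $\kappa\ge t_\theta$. By continuity of $a$, we conclude that $-\frac1\lambda\log\kappa\to a(\bar\theta)$.

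\emph{Step 4: the statistic $W_q$.} For $\theta_\rho<\theta<1$,
\[
M\ge G_\theta t_\theta^q\ge2^{-\lambda(qa(\theta)+b(\theta)+o(1))}.
\]
For a grid $0=u_0<u_1<\dots<u_N<1$, with $t_0=1$,
\[
M\le t_{u_N}^q+\sum_{i=1}^NG_{u_i}\,t_{u_{i-1}}^q .
\]
The terms with $u_i<\theta_\rho$ eventually vanish. Each other term of the sum is at most $2^{-\lambda(qa(u_{i-1})+b(u_i)-o(1))}$. Refining the grid, with $u_N\to1$, and using $b(1)=0$, we obtain
\[
-\frac1\lambda\log M\to\min_{\theta_\rho\le\theta\le1}\,(qa(\theta)+b(\theta)).
\]
The function $qa+b$ has derivative $((1+q)\theta-1)\psi''$. It decreases strictly up to $1/(1+q)$ and increases strictly afterwards. This gives the second limit. The same strict monotonicity, together with that of $a$, shows that both limits are less than $1-h$ when $\rho>0$.

Finally,
\[
(1-\theta)a(\theta)+\theta b(\theta)=1-\theta-\psi(\theta)=(1-\theta)(1-h_\theta).
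\]
At $\theta=1/(1+q)$ this reads $a+b/q=1-h_\theta$. The middle expression is concave with derivative $b-a$, so its maximum is attained at $\theta_*$ and equals $a(\theta_*)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t4}]
Put $\lambda=m(1-h)=(2+o(1))m\eta_m^2/\ln2$, and let
\[
a(\theta)=\theta^2,\qquad b(\theta)=(1-\theta)^2,\qquad\rho=\xi^2 .
\]
We use the moderate deviation estimate for binomial variables, which follows from Stirling's formula. If $Z$ is binomial with $m$ trials and success probability tending to $1/2$, and if $0<d_m\to0$ and $md_m^2\to\infty$, then each of the events $\pm(Z-\EE Z)\ge md_m$ has probability $\exp(-(2+o(1))md_m^2)$.

Let $Z$ be the number of zeros in $x^1$, and let $0<\theta'<\theta<\theta''<1$. The estimate under $H_0$ shows that for large $m$
\[
Z\le m(\tfrac12+\theta'\eta_m)\ \Longrightarrow\ p_1>2^{-\lambda\theta^2}\ \Longrightarrow\ Z\le m(\tfrac12+\theta''\eta_m).
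\]
Applying it under $\nu$ to the two outer events, and letting $\theta',\theta''\to\theta$, gives (\ref{hoef}).

The blocks are independent and $\lambda\to\infty$, so Step 2 shows that (\ref{emp}) holds with probability tending to $1$. For any given accuracy, Steps 3 and 4 use (\ref{emp}) at only finitely many $\theta$. Their conclusions therefore hold in probability. Here $\theta_*=1/2$ and $\theta_\rho=\max(0,1-\xi)$, and $qa+b$ again has its minimum at $1/(1+q)$. Since $\gamma_S/(1-h)=-(\log\Pi_S)/(r\lambda)$, this proves the formulas for $K$ and $W_q$ when $\xi>0$.

In the remaining cases the claimed limit is $1$. For $W_0$ and $\Phi$ the lower bound follows from Lemma \ref{l1} iii), because $G_\theta\to0$ in probability for every $\theta<1$. For $K$ and $W_q$ with $\xi=0$ it follows from (\ref{emp}) and (\ref{all}). For the upper bound, the logarithm $\Lambda$ of the likelihood ratio of all $rm$ bits has mean $r\lambda$ and variance $O(r\lambda)$ under $\nu$. As in Lemma \ref{l2},
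\[
\PP\{\Pi_S\le2^{-(1+2\varepsilon)r\lambda}\}\le2^{-\varepsilon r\lambda}+\PP\{\Lambda>(1+\varepsilon)r\lambda\}\to0 .\qedhere
\]
\end{proof}

\end{document}
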